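# Honest inference for local extrema and saddle points of multivariate functions in the presence of noise

Claude

*Autonomous unpublished manuscript*

## Abstract

On the line, noisy data can certify local extrema of a regression function without any smoothness assumption, and signals of amplitude $n^{-1/2}$ suffice. In this article we determine what replaces this fact in dimension $d\ge2$, when statements must be valid over a Sobolev ball $W^{s,p}$. The answer is governed by $\beta=s-(d-1)/p$, and not by the index $s-d/p$ that governs confidence bands. If $\beta<0$, no test of unimodality has power. If $\beta>0$, the smallest amplitude at which local maxima can be counted is $n^{-\beta/(2\beta+d)}$. We then find the optimal size of regions certified to contain a stationary point, in the regime where linearization fails. Saddle points need one more derivative than extrema, and their regions are larger by a power of $n$. Finally, for $k$-dimensional topological features the number $d-1$ is replaced by $\max(k,d-1-k)$. The rates are exact up to constants, apart from a few explicitly listed borderline cases.

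**Keywords:** Local extrema, saddle points, honest confidence regions, minimax testing, persistent homology

## 1 Introduction

The peaks of a regression function, and the passes between them, are often the features that carry its scientific meaning. An analyst who sees them in a fitted surface wants to know how many are real and where they are.

For one covariate these questions are well understood. Donoho (1988) showed that the number of modes admits lower confidence bounds without smoothness assumptions, although it admits no upper ones. Multiscale methods also localize the extrema (Davies and Kovac, 2001; Dümbgen and Spokoiny, 2001; Dümbgen and Walther, 2008), and Paul and Kuchibhotla (2025) give finite sample confidence sets for a single mode. The mechanism is simple: if the average of $f$ over an interval exceeds its averages over an interval on each side, there is a local maximum in between. Li et al. (2021) took a Bayesian route, indexing an unknown number of extrema by one parameter $t$ with $f'(t)=0$. Their intervals have width equal to the error in the derivative divided by the curvature. They left open the multivariate problem and the question of optimal rates.

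In several dimensions there are three main approaches. One assumes enough smoothness and curvature to linearize the equation $\nabla f=0$ (Tsybakov, 1990; Yoo and Ghosal, 2019). Another makes inference on a smoothed version of the function (Genovese et al., 2016; Cheng and Schwartzman, 2017). The third combines a confidence band with the stability of persistence diagrams (Cohen-Steiner et al., 2007; Fasy et al., 2014). The univariate mechanism is unavailable, because a thin ridge can join two peaks while hardly changing any average. To our knowledge, neither the smoothness needed to exclude such ridges nor the resulting rates have been determined.

In this article we address both questions over Sobolev and Hölder balls, with three conclusions.

1. *Counting.* Local maxima can be certified when $sp>d-1$ and not when $sp<d-1$. The optimal rate is faster than that of any confidence band, by a power of $n$ when $p<\infty$.
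2. *Locating.* Outside the linearization regime, the optimal accuracy depends on the signature of the Hessian. Over Hölder balls and in dimension at least four, gradient error divided by curvature is the exact rate for saddle points. For extrema it is polynomially too large.
3. *Loops and voids.* Features of intermediate dimension, which are created and destroyed by saddle points, need less smoothness than peaks. Thus saddle points can be easier to detect although they are harder to locate.

The upper bounds rest on the fact that $f$ need only be controlled on one surface around a peak, and this surface can be steered around the places where noise or bias is large. We borrow the choice of a generic grid from Federer and Fleming (1960) and White (1988), and the scan over connected sets from Arias-Castro et al. (2011). The lower bounds hide a ridge or membrane by deforming it at random on all scales. This adapts the unpredictable paths of Benjamini et al. (1998) and Häggström and Mossel (1998). The closest statistical precedent is Arias-Castro et al. (2008), who used such paths to study the detection of a trail of elevated means in a lattice.

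**Organization.** Section 2 describes the model and a confidence set. Section 3 states the results, and Section 4 lists what remains open. Proofs are given in the Supplementary material.

## 2 Methods

### 2.1 Regression model

Let $d\ge2$ and $\mathcal X=(0,1)^d$. We observe
$$y_i=f(X_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $X_i$ are uniform on $\mathcal X$, the $\epsilon_i$ are $N(0,\sigma^2)$, and all are independent. For $s>0$ and $1\le p\le\infty$, let $\|\cdot\|_{s,p}$ be the Sobolev–Slobodeckij norm on $\mathcal X$, which is the Hölder norm when $p=\infty$. Fix $L\ge4$ and put
$$\mathcal F=\{f\in C^\infty([0,1]^d):\ \|f\|_\infty\le L,\ \|f\|_{s,p}\le L\}.$$
The qualitative requirement $f\in C^\infty$ makes stationary points well defined, and it strengthens the lower bounds. We write
$$\beta_j=s-j/p,\qquad \beta=\beta_{d-1}.$$

Procedures must be valid on all of $\mathcal F$. Their performance is assessed at a function $f_0$ of the following form.

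**Assumption A1.** $f_0=ag$, where $g\in C^\infty([0,1]^d)$ is fixed, $\|g\|_\infty\le1$, $\|g\|_{s,p}\le1$, and the amplitude $a\in(0,1]$ may depend on $n$.

**Assumption A2.** The stationary points of $g$ lie in $\mathcal X$ and have nonsingular Hessians.

Our procedures use neither $a$ nor $g$, while the lower bounds hold for each $g$ separately. Fix $\alpha,\eta\in(0,1)$. Constants $c,C$ may depend on $d,s,p,L,\sigma,g,\alpha,\eta$, but not on $n$ or $a$.

### 2.2 Honest statements

A procedure is *honest* if, for every $f\in\mathcal F$, all its statements are true with $\mathbb P_f$-probability at least $1-\alpha$. We consider three kinds of statement.

The first is a lower bound $\widehat M$ on the number $M(f)$ of local maxima of $f$ in $\mathcal X$. The second is a family of regions, each claimed to contain a stationary point.

The third concerns topology. All cycles have coefficients modulo 2. For $0\le k\le d-1$, a *$k$-link* between levels $b<b'$ consists of a $k$-cycle in $\{f>b'\}$ and a $(d-1-k)$-cycle in $\{f<b\}$ with linking number one. Here a $0$-cycle has an even number of points. Let $D_k(f)$ be the supremum of $b'-b$ over all $k$-links, or zero if there are none. The third kind of statement is a lower bound $\widehat D_k$ on $D_k(f)$.

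A $0$-link is a pair of high points separated by a low surface. A $1$-link in three dimensions is a high loop threaded by a low loop. For a Morse function that is below $b$ on the boundary, Alexander duality shows that a $k$-link exists exactly when a reduced $k$-dimensional homology class of $\{f>b'\}$ survives in $\{f\ge b\}$. So $D_k$ measures the largest persistence in degree $k$.

### 2.3 A confidence set based on clusters

Let $\varphi$ be the scaling function of a compactly supported orthonormal tensor wavelet basis of regularity greater than $s+1$. For dyadic $h$, and $z\in\mathbb Z^d$ such that $\varphi(\cdot/h-z)$ is supported in $\mathcal X$, define
$$c_{h,z}(f)=\frac1{h^d}\int f(x)\varphi(x/h-z)\,dx,\qquad \hat c_{h,z}=\frac1{nh^d}\sum_{i=1}^ny_i\varphi(X_i/h-z).$$
A *cluster* is a set $\Gamma$ of such indices that is connected under the relation $\|z-z'\|_\infty\le1$. Let $\mathcal C_n$ be the set of $f\in\mathcal F$ satisfying
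$$\frac1{|\Gamma|}\sum_{z\in\Gamma}|\hat c_{h,z}-c_{h,z}(f)|\le\frac{C_0}{\sqrt{nh^d}}\tag{1}$$
for every dyadic $h$ with $nh^d\ge1$ and every cluster with $|\Gamma|\ge\log n$.

**Proposition 1.** *There is a constant $C_0$, depending only on $d,\varphi,L,\sigma$, such that $\mathbb P_f(f\in\mathcal C_n)\ge1-1/n$ for all $f\in\mathcal F$ and $n\ge3$.*

The *cluster procedure* makes every statement that is true of all members of $\mathcal C_n$. For example, it reports $\widehat M=\inf_{f\in\mathcal C_n}M(f)$, and every ball in which all members have a stationary point. It is honest for $n\ge\max(3,1/\alpha)$. The threshold in (1) has no logarithm because the entropy of a connected set, given one of its points, is proportional to its size.

## 3 Theoretical results

Parts (i) and (ii) of each theorem are asserted for sufficiently large $n$.

### 3.1 Non-asymptotic bounds on cycles

Two members of $\mathcal C_n$ need not be uniformly close. The next lemma shows that they are close on some representative of any given homology class.

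**Lemma 1.** *Let $Z$ be a $j$-cycle in a bounded open set $U\subset\mathbb R^d$, with $0\le j\le d-1$. Let $\nu\in\{0,1\}$ satisfy $\beta_j>\nu$. There is a constant $C$, depending also on $Z$ and $U$, with the following property. Suppose that $t+rU\subset\mathcal X$, that $h$ is dyadic with $r/h\ge C$, and that $u$ is the difference of two members of $\mathcal F$. Suppose that the average of $|c_{h,z}(u)|$ is at most $\mathcal E$ over every cluster of size at least $(r/h)^{d-j}/C$. Then $t+rZ$ is homologous in $t+rU$ to a cubical cycle on which*
$$h^\nu|\nabla^\nu u|\le C\left\{\mathcal E+h^{s-d/p}(h/r)^{(d-j)/p}\right\}.\tag{2}$$

For two members of $\mathcal C_n$ we may take $\mathcal E=2C_0(nh^d)^{-1/2}$, provided that $nh^d\ge1$ and $r/h\ge C\log n$.

### 3.2 The number of local extrema

**Theorem 1.** *Suppose Assumptions A1–A2 hold and $M(g)\ge2$. For $\beta>0$ put $a_n=n^{-\beta/(2\beta+d)}$.*

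*(i) If $\beta>0$ and $a\ge Ca_n$, the cluster procedure satisfies $\mathbb P_{f_0}\{\widehat M=M(g)\}\ge1-1/n$.*

*(ii) Let $\beta>0$. If $d\ge3$ and $a\le ca_n$, or if $d=2$ and $a\le ca_n/\log n$, every honest procedure satisfies $\mathbb P_{f_0}(\widehat M\ge2)\le\alpha+\eta$.*

*(iii) If $\beta<0$, every honest procedure satisfies $\mathbb P_{f_0}(\widehat M\ge2)\le\alpha$ for all $n$ and $a$.*

**Remark 1.** The proofs of (ii) and (iii) use validity only at functions with exactly one local maximum. They therefore apply to every test of unimodality. In contrast with the univariate case, no finite amount of smoothness gives power against any alternative $ag$ with $a\asymp n^{-1/2}$.

**Remark 2.** When $\beta_d>0$, honest confidence bands over $\mathcal F$ have width of order $(\log n/n)^{\beta_d/(2\beta_d+d)}$ at best, and when $\beta_d<0$ they do not shrink; see Giné and Nickl (2016) for background. Theorem 1 gains $1/p$ derivatives over this approach and removes the logarithm.

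### 3.3 The location of extrema and saddle points

Let $t$ be a stationary point of $g$. Set $\nu=0$ if it is a local extremum and $\nu=1$ if it is a saddle point. Define
$$r_n^*=(na^2)^{-1/(d+4)},\qquad \Lambda_n=a^{-1}(r_n^*)^{s-d/p-2}.$$
The radius $r_n^*$ is the smallest scale at which a curvature $a$ is visible in the data. The ratio $\Lambda_n$ compares the curvature that $\mathcal F$ permits in a bump of that width with the curvature of $f_0$. Linearization pertains to small $\Lambda_n$, and we treat large $\Lambda_n$. For $\beta>\nu$ let
$$r_n=r_n^*\,\Lambda_n^{1/e_\nu},\qquad e_\nu=\frac{(2-\nu)(2\beta+d)}{d+2\nu}+\frac1p.\tag{3}$$

**Assumption B.** $r_n\to0$, and $\Lambda_n\ge n^{\varepsilon_0}$ for some $\varepsilon_0>0$.

This holds at every fixed $f_0$ when $s<2+d/p$. For larger $s$ it holds over a polynomial range of weak curvatures $a$.

**Theorem 2.** *Suppose Assumptions A1–A2 hold. In (i) and (ii), suppose also that $\beta>\nu$ and that Assumption B holds.*

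*(i) With $\mathbb P_{f_0}$-probability at least $1-1/n$, the cluster procedure certifies that $B(t,Cr_n)$ contains a stationary point. If $t$ is a local maximum or minimum, it certifies one of the same type.*

*(ii) Every honest procedure reports a region contained in $B(t,c\,\underline r_n)$ with $\mathbb P_{f_0}$-probability at most $\alpha+\eta$, where*
$$\underline r_n=\begin{cases}r_n,& d\ge3+\nu,\\ r_n/\log n,& d=2+\nu,\\ r_n^*\Lambda_n^{1/(\beta+1/p)},& d=2,\ \nu=1.\end{cases}$$

*(iii) If $\beta<\nu$, there is $r_0>0$ such that, for all $n$ and $a$, every honest procedure reports a region contained in $B(t,r_0)$ with $\mathbb P_{f_0}$-probability at most $\alpha$.*

**Remark 3.** We have $e_1<e_0$, and also $\beta+1/p<e_0$ when $d=2$. In every dimension, therefore, the lower bound for a saddle point exceeds the upper bound for an extremum by a power of $n$. For $0<\beta<1$, extrema can be located consistently and saddle points cannot.

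The reason is geometric. A stationary point can be moved a distance $r$ by changing $f_0$ only in a tube of width $h\ll r$. At an extremum the change has height $ar^2$. At a saddle point the tube can follow the critical level set, and height $arh$ is enough.

### 3.4 Loops and voids

**Theorem 3.** *Suppose Assumption A1 holds and $D_k(g)>0$. Let $j=\max(k,d-1-k)$ and $d_j=\min(d,\,j+d/2)$. For $\beta_j>0$ put*
$$a_{n,k}=n^{-\beta_j/(2\beta_j+d_j)}.$$

*(i) If $\beta_j>0$, there is an honest $\widehat D_k$ such that $\mathbb P_{f_0}\{\widehat D_k\ge(1-\eta)D_k(f_0)\}\ge1-\eta$ whenever $a\ge Ca_{n,k}$. If $2j\ge d$, the cluster procedure has this property.*

*(ii) Let $\beta_j>0$, and if $2j<d$ let $\beta_j\ge1/4$. Suppose that $a\le ca_{n,k}$, with the right side divided by $(\log n)^{(j+1)/4}$ if $2j=d$. Then every honest procedure satisfies $\mathbb P_{f_0}\{\widehat D_k>\eta D_k(f_0)\}\le\alpha+\eta$.*

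*(iii) If $\beta_j<0$, every honest procedure satisfies $\mathbb P_{f_0}(\widehat D_k>0)\le\alpha$ for all $n$ and $a$.*

**Remark 4.** Away from the boundary, a class of degree $k$ is born at a stationary point of Morse index $d-k$ and dies at one of index $d-k-1$. So pairs of saddle points of middle index can be certified with about half the smoothness needed for peaks. We have $d_j=d$ except when $k=(d-1)/2$. In that case $d_j=d-1/2$, and a quadratic statistic improves on the cluster scan.

### 3.5 Applications to special function classes

*Example 1. Hölder classes.* For $p=\infty$, formula (3) becomes
$$r_n=\left(\frac{n^{-s/(2s+d)}}{a}\right)^{1/2}\ \text{ at an extremum},\qquad r_n=\frac{n^{-(s-1)/(2s+d)}}{a}\ \text{ at a saddle point}.$$
The second expression is gradient error divided by curvature, the multivariate form of the interval width in Li et al. (2021). Under Assumption B it is suboptimal at extrema, where function values are more informative than the constraint $\nabla f(t)=0$.

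*Example 2. Bounded bending energy.* Take $s=p=2$, the class underlying thin plate splines.

- For $d=3$, a confidence band needs amplitude at least $n^{-1/8}$. The optimal amplitude is $n^{-1/5}$ for peaks and $n^{-3/11}$ for loops.
- For $d=4$, a fixed peak can be located at the optimal rate $n^{-1/24}$, while saddle points cannot be located.
- For $d=6$, multimodality cannot be certified, but $2$-links can.

## 4 Discussion

We have shown that the cost of certifying a feature of a regression function is set by the dimension of the cycles that witness it, and by whether values or gradients are needed on them. The lower bounds apply to every method, including credible regions from any prior, once frequentist validity over $\mathcal F$ is required.

Several cases are not settled. Logarithmic gaps remain for $d=2$ in Theorem 1, for $d=2+\nu$ in Theorem 2, and for $2j=d$ in Theorem 3. For saddle points in the plane the exponents in Theorem 2 do not match, although they prove the separation from extrema. We have not treated the thresholds $\beta=\nu$ and $\beta_j=0$, or the lower bound in Theorem 3 when $2j<d$ and $\beta_j<1/4$. Finally, our procedures are defined by inverting a confidence set, and we have not studied their computation.

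---

# Supplementary material

## A Proofs

### A.1 Proof of Proposition 1

Fix $h$, a cluster $\Gamma$ of size $m$, and a choice of signs. Put $w=\sum_{z\in\Gamma}\pm\varphi(\cdot/h-z)$, so that $\|w\|_\infty\le C$ and $\int w^2=mh^d$. Since $f$ is bounded and the errors are Gaussian, Bernstein's inequality gives
$$\Big|\frac1n\sum_iy_iw(X_i)-\int fw\Big|\le C\Big(\sqrt{mh^dx/n}+x/n\Big)$$
with probability at least $1-2e^{-x}$. Take $x=Km$ with $K\ge1$, and divide by $mh^d$. As $nh^d\ge1$, the bound becomes at most $2CK(nh^d)^{-1/2}$.

In a graph of bounded degree, at most $C^m$ connected sets of size $m$ contain a given vertex. Hence there are at most $2n(2C)^m$ choices of scale, cluster and signs. For large $K$, the failure probabilities summed over $m\ge\log n$ total at most $1/n$. ∎

### A.2 Proof of Lemma 1

Write $N=r/h$.

**Step 1: choice of a grid.** At distance at least $Ch$ from $\partial\mathcal X$, the function $u$ equals $u_h=\sum_zc_{h,z}(u)\varphi(\cdot/h-z)$ plus wavelet terms at scales $2^{-i}h$, $i\ge0$. The series converges in $C^1$ because $u$ is smooth. Normalize the wavelets in supremum norm, and let $\gamma_i$ be the vector of coefficients at scale $2^{-i}h$. The embedding $W^{s,p}\subset B^s_{p,\infty}$ gives $\|\gamma_i\|_p\lesssim(2^{-i}h)^{s-d/p}$.

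Consider the grid $y+h\mathbb Z^d$, with $y$ uniform on $[0,h)^d$. For each of its $j$-faces $F$ in this region, put $b_F=h^\nu\sup_F|\nabla^\nu(u-u_h)|$. The support of a wavelet at scale $2^{-i}h$ meets boundedly many $j$-faces, and it meets at least one with probability at most $C2^{-i(d-j)}$. By bounded overlap of the supports and Minkowski's inequality,
$$\Big(\mathbb E\sum_Fb_F^p\Big)^{1/p}\lesssim\sum_{i\ge0}2^{i\nu}2^{-i(d-j)/p}\|\gamma_i\|_p\lesssim h^{s-d/p}\sum_{i\ge0}2^{-i(\beta_j-\nu)}.$$
Fix $y$ such that $\|(b_F)\|_p\lesssim h^{s-d/p}$. When $p=\infty$, every $y$ has this property.

**Step 2: many homologous cycles.** We may assume that $Z$ is a cycle of some fixed cubical grid. Rounding the coordinates of the vertices of $t+rZ$ gives a homologous cycle $Z_1$ of the grid $y+h\mathbb Z^d$, with at most $CN^j$ faces.

Let $\mathcal K$ be the complex of grid cubes within distance $2cr$ of $Z_1$. For small $c$ and large $N$, it lies in $t+rU$ at distance at least $cr$ from the complement. The translates of $Z_1$ by grid vectors of length at most $cr$ are homologous to $Z_1$ in $\mathcal K$. There are at least $c'N^d$ of them, and a given face belongs to at most $CN^j$. A set of faces that meets every translate therefore has at least $c''N^{d-j}$ elements.

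**Step 3: duality.** Call a $j$-face *bad* if $h^\nu\sup_F|\nabla^\nu u|>\theta$, and *good* otherwise. Suppose that every cycle homologous to $Z_1$ in $\mathcal K$ contains a bad face. Then $Z_1$ is not in the span, modulo 2, of the boundaries and the good faces. So some linear functional vanishes on that span and equals one on $Z_1$. Identify it with its support, which is a set of bad faces.

Call two faces adjacent if they lie on a common $(j+1)$-face. Each connected component of the support again vanishes on boundaries, and some component $\omega$ takes the value one on $Z_1$. It takes the same value on every translate, so $|\omega|\ge c''N^{d-j}$.

The indices $z$ with $hz$ within distance $Ch$ of a face of $\omega$ form a cluster of size comparable to $|\omega|$. They include all indices that contribute to $u_h$ on those faces. Averaging over $F\in\omega$ and using Hölder's inequality gives
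$$\theta<C\mathcal E+|\omega|^{-1/p}\|(b_F)\|_p\lesssim\mathcal E+h^{s-d/p}N^{-(d-j)/p}.$$
This is impossible when $\theta$ is the right side of (2) with a large constant. ∎

### A.3 Tools for the lower bounds

We say that $u$ has *height $A$ at scale $h$* if $|\nabla^iu|\le C_iAh^{-i}$ for every $i\ge0$. If its support has volume at most $v$, interpolation between the two integers nearest to $s$ gives
$$\|u\|_{s,p}\lesssim Ah^{-s}v^{1/p}.\tag{4}$$
Height and scale are preserved by composition with a map whose $i$th derivatives are $O(h^{1-i})$ for $i\ge1$.

The next lemma is the usual second moment method (Ingster and Suslina, 2003). Primes on random objects denote independent copies.

**Lemma 2.** *Let $u$ be random with $f_0+u\in\mathcal F$. An honest procedure makes a statement that is false for every $f_0+u$ with $\mathbb P_{f_0}$-probability at most $\alpha+\sqrt{\mathcal Q-1}$, where*
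$$\mathcal Q=\mathbb E\exp\Big(\frac n{\sigma^2}\int uu'+Cn\int u^2u'^2\Big)\le\mathbb E\exp\Big(C'n\int|uu'|\Big).$$

*Proof.* Under the mixture of the laws $\mathbb P_{f_0+u}$, the event has probability at most $\alpha$. The likelihood ratio of this mixture to $\mathbb P_{f_0}$ has second moment $\mathbb E(\int e^{uu'/\sigma^2})^n$. This is at most $\mathcal Q$ because $|u|\le2L$. Now apply the Cauchy–Schwarz inequality. ∎

Fix $K\ge1$ and $m,\kappa\ge1$. Call a set *thin* if it occupies at most a fraction $KR^{-\kappa}$ of every cube of side $R\ge1$. For $N\ge2$ put
$$S=1\ \text{ if }\kappa>m,\qquad S=(\log N)^{\kappa+1}\ \text{ if }\kappa=m,\qquad S=N^{m-\kappa}\ \text{ if }\kappa<m.$$
The following lemma is proved in Section A.7.

**Lemma 3.** *Let $\mathcal P,\mathcal N\subset\mathbb R^q$ be finite sets with $1\le|\mathcal P|\le K$ and $\operatorname{diam}(\mathcal P\cup\mathcal N)\le KN$. Suppose every ball of radius $R\ge1$ contains at most $KR^m$ points of $\mathcal N$. For each $\varepsilon>0$ there is a random smooth map $\xi:\mathbb R^q\to\mathbb R^{q'}$ such that:*

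*(a) $\xi$ vanishes within distance one of $\mathcal P$, $|\nabla\xi|\le\varepsilon$, and $|\nabla^i\xi|\le C_i$ for $i\ge2$.*

*(b) For any deterministic thin sets $E_x$, the count $J=\#\{x\in\mathcal N:\xi(x)\in E_x\}$ satisfies*
$$\mathbb Ee^{\lambda J}\le1+C\lambda S\qquad\text{for }0\le\lambda\le c/S.\tag{5}$$

*The constants depend only on $K,m,\kappa,q,q',\varepsilon$.*

**Random deformation of a set.** Let $\Sigma\subset\mathbb R^d$ be a smooth compact arc, with $m=1$, or a bounded part of the $m$-skeleton of a fixed grid. Write $\Sigma_h$ for its $Ch$-neighborhood. Apply Lemma 3 with $q=q'=d$, $N=1/h$ and $\kappa=d-m$. Take $h\mathcal N$ to be a maximal $h$-separated subset of $\Sigma$, and $h\mathcal P$ to be a prescribed finite set. Put
$$\Psi(x)=x+h\,\xi(x/h).\tag{6}$$
This is a diffeomorphism that fixes the prescribed points and moves points of $\mathcal X$ by $O(\varepsilon)$. The $i$th derivatives of $\Psi$ and $\Psi^{-1}$ are $O(h^{1-i})$.

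Let $J$ count the $x\in\mathcal N$ for which $\Psi(hx)$ is within $C'h$ of $\Psi'(\Sigma)$. Since $\Psi'$ is bi-Lipschitz, the $C'$-neighborhood of $h^{-1}\Psi'(\Sigma)$ is thin. Conditioning on $\Psi'$, we conclude that
$$\Psi(\Sigma_h)\cap\Psi'(\Sigma_h)\ \text{ meets at most }CJ\text{ cubes of the grid }h\mathbb Z^d,\text{ with }J\text{ satisfying (5)}.\tag{7}$$

### A.4 Proof of Theorem 1

#### Proof of (i)

Work on the event $f_0\in\mathcal C_n$, and let $f\in\mathcal C_n$. Let $t$ be a local maximum of $g$. By Assumption A2 there is $\varrho\in(0,1/4)$ such that, for all small $r$,
$$f_0(x)-f_0(\tilde x)\ge car^2\qquad\text{if }|x-t|\le\varrho r\ \text{ and }\ r/2\le|\tilde x-t|\le r.$$

Apply Lemma 1 to $u=f-f_0$, with $j=d-1$ and $\nu=0$, for a centered sphere in each of the annuli $\{1/2<|x|<1\}$ and $\{\varrho/2<|x|<\varrho\}$. Winding numbers modulo 2 are homology invariants. So the inner cycle is nonempty, and the outer cycle is the boundary of a union $\Omega$ of closed cubes with $B(t,r/2)\subset\Omega\subset B(t,r)$. Suppose that
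$$(nh^d)^{-1/2}+h^{s-d/p}(h/r)^{1/p}\le c'ar^2\tag{8}$$
for a small constant $c'$. Then $f$ is larger on the inner cycle than anywhere on $\partial\Omega$. Hence $f$ has a local maximum in $B(t,r)$.

Take $r$ to be a small constant, so that these balls are disjoint, and take $h\asymp n^{-1/(2\beta+d)}$. The left side of (8) is $O(a_n)$. Thus $M(f)\ge M(g)$ when $a\ge Ca_n$, with equality at $f=f_0$. ∎

#### Proof of (ii) and (iii)

We cover all the maxima of $g$ by one ridge.

**Step 1: the ridge.** Since $d\ge2$, there is a smooth embedded arc $\Sigma\subset\mathcal X$ whose relative interior contains every local maximum of $g$, and which avoids the other stationary points. Choose tubular coordinates $(x_1,x_\perp)$ in which $\Sigma=[-1,1]\times\{0\}$.

Let $G$ vanish on $(-\infty,-1]$, with $G''$ the probability density on $(-1,1)$ proportional to $e^{-1/(1-z^2)}$. Then $G(z)=z$ for $z\ge1$. Also $G''/G'\ge1/(1+z)$ on $(-1,0]$, because $G''$ increases there. For small $h$ put
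$$R_0(x)=4-x_1^2-|x_\perp|^2/h^2-G\{(x_1^2-1)/h\}.$$
This function has exactly one stationary point, a maximum, and it is at least 3 at the maxima of $g$. The set $\{R_0\ge-3\}$ lies in $\Sigma_h$, and on it $|\nabla^iR_0|\lesssim h^{-i}$. On $\{|R_0|\le2\}$, one of the last two terms has magnitude at least $1/4$, and so $|\nabla R_0|\gtrsim1/h$.

Let $\Psi$ be the deformation (6) that fixes the maxima of $g$. Take $\varepsilon$ so small that $\Psi(\Sigma)$ stays a fixed distance from $\partial\mathcal X$ and from the other stationary points. Define
$$R=R_0\circ\Psi^{-1},\qquad W=R-g,\qquad u=aG(W),$$
with $u$ extended by zero. Then $u$ has height $a$ at scale $h$ and is supported in $\Psi(\Sigma_h)$. The function $f=f_0+u$ satisfies $|f|\le4$.

**Step 2: $f$ has exactly one local maximum.** Outside the closed set $\{W\ge-1\}$ we have $f=ag$, and $g$ has no local maximum there. On $\{W>1\}$ we have $f=aR$, which has exactly one. It remains to consider $\{|W|\le1\}$.

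On this set $|R|\le2$, so $|\nabla W|\asymp1/h$. The set is at distance at least $ch$ from the maxima of $g$, so $ch\le|\nabla g|\le C$ by Assumption A2. At a stationary point of $f$ we have $\nabla g=-G'(W)\nabla W$, and therefore
$$ch^2\le G'(W)\le Ch.$$
The second derivative of $f/a$ in the direction of $\nabla W$ is then at least
$$\frac{cG''(W)}{h^2}-\frac{CG'(W)}{h^2}-C\ \ge\ \frac{G'(W)}{h^2}\Big\{c\,\frac{G''(W)}{G'(W)}-C'\Big\}.$$
As $h\to0$, the bound $G'(W)\le Ch$ forces $W\to-1$, so this expression is positive. Such a point is not a local maximum.

**Step 3: indistinguishability.** By (4), $\|u\|_{s,p}\lesssim ah^{-\beta}$. If $\beta<0$, let $h\to0$ with $n$ and $a$ fixed. Then $f\in\mathcal F$ eventually and $\mathcal Q\to1$, so Lemma 2 gives (iii).

If $\beta>0$, take $h=n^{-1/(2\beta+d)}$. Then $f\in\mathcal F$ when $a/a_n$ is small. By (7),
$$n\int|uu'|\lesssim na^2h^dJ=(a/a_n)^2J.$$
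Here $m=1$ and $\kappa=d-1$, so $S=1$ for $d\ge3$ and $S\lesssim\log^2n$ for $d=2$. For small $c$, inequality (5) gives $\mathcal Q\le1+\eta^2$, which proves (ii). ∎

### A.5 Proof of Theorem 2

Put $N_n=(r_n/r_n^*)^{(d+4)/(d+2\nu)}$, $h_n=r_n/N_n$ and $A_n=ar_n^{2-\nu}h_n^\nu$. Substituting (3) gives
$$A_n=(nh_n^d)^{-1/2}=h_n^{s-d/p}N_n^{-1/p}.\tag{9}$$
Under Assumption B, $N_n$ is at least a positive power of $n$. Also $A_n\le1$, so $nh_n^d\ge1$ and $N_n\le n$.

#### Proof of (i)

Take $r=C_1r_n$ and a dyadic $h\in[h_n,2h_n)$. If $\nu=0$, then (9) implies (8) for large $C_1$, and the argument of Section A.4 applies. Minima are treated by changing signs.

If $\nu=1$, we have $|\nabla f_0|\ge car$ on $\{r/2<|x-t|<r\}$. For $f,f_0\in\mathcal C_n$, Lemma 1 with $\nu=1$ gives a set $\Omega$ as in Section A.4, on whose boundary
$$|\nabla f-\nabla f_0|\le CA_n/h\le Car_n<|\nabla f_0|,$$
provided that $C_1$ is large. The Brouwer degree of $\nabla f$ on the interior of $\Omega$ thus equals that of $\nabla f_0$, which is $\pm1$. So $\nabla f$ vanishes somewhere in $\Omega$. ∎

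#### Proof of (ii) and (iii)

By the Morse lemma, there are fixed smooth coordinates on a ball around $t$ in which
$$g=g(t)+Q(x),\qquad Q(x)=|x_+|^2-|x_-|^2,\qquad x=(x_+,x_-)\in\mathbb R^{d_+}\times\mathbb R^{d_-}.$$
The change of coordinates affects only constants. Let $2h\le r$, with $r$ small.

**Step 1: moving the stationary point.** Choose a unit vector $e$, with $Q(e)=0$ if $\nu=1$. Write $x=x_1e+x_\perp$ with $x_\perp\perp e$. Let $w$ be smooth and supported in $[-4,4]$, with $w(1)=1$ and $|w'|\le1/2$. Let $\chi$ be smooth and supported in the unit ball, with $0\le\chi\le\chi(0)=1$. Put
$$T(x)=x-\tau(x)e,\qquad \tau(x)=r\,w(x_1/r)\,\chi(x_\perp/h).$$
Along every line parallel to $e$, this map has derivative at least $1/2$. It is therefore a diffeomorphism. It is the identity outside a tube of length $8r$ and radius $h$, and $T(re)=0$. With $Q(\cdot,\cdot)$ the bilinear form of $Q$, set
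$$u_1=a(Q\circ T-Q)=a\{-2\tau\,Q(x,e)+\tau^2Q(e)\}.$$
If $\nu=1$, the second term vanishes and $Q(x,e)=Q(x_\perp,e)=O(h)$ in the tube. In both cases $u_1$ has height $A=ar^{2-\nu}h^\nu$ at scale $h$.

**Step 2: twisting the tube.** The group $SO(d_+)\times SO(d_-)$ preserves $Q$, and the orbit of $e$ has dimension $\kappa=d-1-\nu$. If $\kappa=0$, let $\Psi$ be the identity.

Otherwise choose $E_1,\dots,E_\kappa$ in the Lie algebra with $E_1e,\dots,E_\kappa e$ orthonormal. Apply Lemma 3 with $q=m=1$, $q'=\kappa$, $N=r/h$, $\mathcal P=\{0\}$ and $\mathcal N=\{1,\dots,\lceil5N\rceil\}$. Define
$$\vartheta(\rho)=\frac h\rho\,\xi(\rho/h),\qquad \mathcal O(\rho)=\exp\Big(\sum_l\vartheta_l(\rho)E_l\Big),\qquad \Psi(x)=\mathcal O(|x|)\,x.$$
We have $|\vartheta|\le\varepsilon$, $\vartheta=0$ on $(0,h]$, and $|\vartheta^{(i)}(\rho)|\lesssim h^{1-i}/\rho$ for $i\ge1$. Hence $\Psi$ and its inverse $x\mapsto\mathcal O(|x|)^{-1}x$ have $i$th derivatives $O(h^{1-i})$. Both preserve $Q$ and $|x|$.

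Put $u=u_1\circ\Psi^{-1}$, extended by zero. In the coordinate ball,
$$f_0+u=ag(t)+a\,Q\circ T\circ\Psi^{-1}.$$
Its only stationary point there is $\Psi(re)$, which has norm $r$. So $f_0+u$ has no stationary point in $B(t,cr)$. It has the same range as $f_0$, and (4) gives
$$\|u\|_{s,p}\lesssim Ah^{-s}(rh^{d-1})^{1/p}=ar^{2-\nu+1/p}h^{\nu-\beta}.\tag{10}$$
If $\beta<\nu$, fix $r$ and let $h\to0$. Lemma 2 then gives (iii).

**Step 3: overlap.** In the shell $\{x:\ ||x|-ih|\le h\}$, the support of $u$ lies within $Ch$ of the two points $\pm ih\,\mathcal O(ih)e$. The supports of $u$ and $u'$ can therefore meet in this shell only if $|\mathcal O(ih)e-\mathcal O'(ih)e|\le C/i$. Opposite signs can meet only for bounded $i$, where this condition is automatic.

For small $\varepsilon$, the map $\vartheta\mapsto\exp(\sum_l\vartheta_lE_l)e$ is bi-Lipschitz on $\{|\vartheta|\le\varepsilon\}$. So the condition implies $|\xi(i)-\xi'(i)|\le C$. A ball of radius $C$ in $\mathbb R^\kappa$ is thin. Hence, for $\kappa\ge1$,
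$$n\int|uu'|\lesssim nh^dA^2J,\qquad\text{with }J\text{ satisfying (5)}.$$

Take $h=h_n$ and $r=c_1\underline r_n$. By (9) and (10), $\|u\|_{s,p}\lesssim c_1$. Moreover $nh^dA^2S\lesssim c_1^2$, since $S=1$ for $\kappa\ge2$ and $S\lesssim\log^2n$ for $\kappa=1$. Lemma 2 proves (ii) in these cases.

Finally let $\kappa=0$, so that $d=2$ and $\nu=1$. Put $x=\underline r_n/r_n^*$, $h=\underline r_n/x^2$ and $r=c_1\underline r_n$. Then $n\int u^2\lesssim na^2r^3h^3=c_1^3$. The bound (10) is at most $c_1x^{\beta+1/p}/\Lambda_n=c_1$. Lemma 2 applies again. ∎

### A.6 Proof of Theorem 3

#### Proof of (i)

Take a dyadic $h\asymp n^{-1/(2\beta_j+d_j)}$. Choose a $k$-link of $g$ between levels with $b'-b\ge(1-\eta/2)D_k(g)$. Apply Lemma 1, with $t=0$, $r=1$ and $\nu=0$, to its two cycles in the disjoint open sets $\{g>b'\}$ and $\{g<b\}$. The resulting cycles still have linking number one. Their dimensions are at most $j$, so
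$$D_k(f)\ge(1-\eta/2)D_k(f_0)-C(\mathcal E+h^{\beta_j}),\tag{11}$$
where $\mathcal E$ refers to $u=f-f_0$. If $2j\ge d$ and $f,f_0\in\mathcal C_n$, the error term is $O(a_{n,k})$, as required.

If $2j<d$, both cycles have dimension $j$. We replace $\mathcal C_n$ by a confidence ball in the manner of Robins and van der Vaart (2006). Put $\mathbf c(f)=h^{d/2}(c_{h,z}(f))_z$ and $v_n=h^{-d/2}/n$, and split the sample into three parts of comparable size.

From the first part form the orthogonal series estimator $\tilde f$ on the polynomials of degree at most $h^{-1/2}$ in each variable. Since $g\in C^\infty$, its bias at $f_0$ is smaller than any power of $h$. So $\mathbb E_{f_0}\|\tilde f-f_0\|_2^2\lesssim v_n$.

The other parts give independent unbiased estimates $\hat{\mathbf c}^{(2)},\hat{\mathbf c}^{(3)}$ of $\mathbf c(f)$. By orthonormality their covariance matrices are bounded by $C/n$ times the identity. Given $\tilde f$, the statistic
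$$\widehat\Delta=\langle\hat{\mathbf c}^{(2)}-\mathbf c(\tilde f),\ \hat{\mathbf c}^{(3)}-\mathbf c(\tilde f)\rangle$$
has mean $\Delta(f)=|\mathbf c(f-\tilde f)|^2$ and variance at most $C\{\Delta(f)/n+v_n^2\}$. By Chebyshev's inequality, the set $\{f\in\mathcal F:\Delta(f)\le2\widehat\Delta+C_1v_n\}$ has coverage at least $1-\alpha$ for large $C_1$. Let $\widehat D_k$ be the infimum of $D_k$ over this set.

With $\mathbb P_{f_0}$-probability at least $1-\eta$, both $\Delta(f_0)$ and $\widehat\Delta$ are at most $Cv_n$. Every member $f$ of the set then satisfies $|\mathbf c(f-f_0)|^2\lesssim v_n$. By the Cauchy–Schwarz inequality on clusters of size at least $ch^{j-d}$, we may take
$$\mathcal E^2\asymp h^{-d}v_n\,h^{d-j}=(nh^{d_j})^{-1}.$$
The error term in (11) is again $O(a_{n,k})$. ∎

#### Proof of (ii) and (iii)

Since $D_k(f)=D_{d-1-k}(-f)$, we may assume that $j=d-1-k$. Note that $j\ge1$. Extend $g$ to a Lipschitz function on $\mathbb R^d$ with $|g|\le1$.

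**Step 1: a membrane with mean zero.** Fix a small $\delta$ and a large $H$, and let $h\ll\delta/H$. Let $\Sigma$ be the set of points with at least $j$ coordinates in $\delta\mathbb Z$. This is a skeleton of dimension $m=d-j$.

Let $\tau:\mathbb R\to[0,1]$ have height one at scale $h$. Choose it to be a nonincreasing function of the distance to $\delta\mathbb Z$, equal to one on $\delta\mathbb Z$ and to zero beyond distance $h$. Let $\chi(x)$ be the probability of at least $j$ successes in independent trials with success probabilities $\tau(x_1),\dots,\tau(x_d)$. Then $\chi=1$ on $\Sigma$, it vanishes outside $\Sigma_h$, and it is nondecreasing in each $\tau(x_l)$.

Let $\psi$ be a smooth function with values in $[0,1]$, equal to one on $[-1/2,1/2]^d$ and supported in $[-1,1]^d$. With $\zeta_z$ independent and uniform on $[-1,1]^d$, and $\varepsilon$ small, define the diffeomorphism
$$\Phi(x)=x+\varepsilon Hh\sum_{z\in\mathbb Z^d}\zeta_z\,\psi\{x/(Hh)-z\}.$$
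Each coordinate of $\Phi(x)$ has density at most $1/(2\varepsilon Hh)$ on an interval shorter than $\delta$. Hence $\bar\chi=\mathbb E(\chi\circ\Phi)\le C/H\le1/2$.

Let $\Psi$ be an independent deformation (6) of $\Sigma\cap[-1,2]^d$ that fixes the origin. Put
$$V=\frac{\chi\circ\Phi-\bar\chi}{1-\bar\chi},\qquad u=a(2-g)\,(V\circ\Psi^{-1}),\qquad f=f_0+u.$$
On $\mathcal X$, the function $u$ has height $a$ at scale $h$ and is supported in $\Psi(\Sigma_h)$. It has mean zero given $\Psi$. With $\Xi=\Phi\circ\Psi^{-1}$,
$$2-\frac fa=\frac{(2-g)(1-\chi\circ\Xi)}{1-\bar\chi\circ\Psi^{-1}}.\tag{12}$$
In particular $-4\le f/a\le2$. By (4), $\|u\|_{s,p}\lesssim ah^{-\beta_j}$.

**Step 2: all deep links are destroyed.** Consider a $k$-link of $f/a$ between $b<b'$, and let $Z$ be its $j$-cycle in $\{f/a<b\}$. Since $b<2$, equation (12) shows that $\Xi(Z)$ avoids $\Sigma$.

For $\lambda\ge1$, define $T_\lambda$ coordinatewise by
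$$\delta l+y\ \mapsto\ \delta l+\operatorname{sign}(y)\min(\lambda|y|,\delta/2),\qquad l\in\mathbb Z,\ |y|\le\delta/2.$$
This homotopy starts at the identity, moves points by at most $\sqrt d\,\delta$, and does not increase $\chi$. By (12), the cycles $\Xi^{-1}T_\lambda\Xi(Z)$ remain in the open set
$$U=\{f/a<b+C(\delta+1/H)\},$$
where $C$ does not depend on $\delta$ or $H$.

By compactness, every point of $\Xi(Z)$ has at least $d-j+1$ coordinates bounded away from $\delta\mathbb Z$. For large $\lambda$, the cycle $T_\lambda\Xi(Z)$ thus lies in the $(j-1)$-skeleton of the dual grid. Open subsets of that skeleton have no homology in degree $j$. So $Z$ bounds in $U$, and it cannot be linked with a cycle outside $U$. It follows that
$$D_k(f)\le Ca(\delta+1/H).$$
Choose $\delta$ and $H$ so that this is at most $\eta D_k(f_0)$. If $\beta_j<0$, letting $h\to0$ in Lemma 2 and then $\eta\to0$ proves (iii).

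**Step 3: indistinguishability.** Take $h=n^{-1/(2\beta_j+d_j)}$. Then $f\in\mathcal F$ when $a/a_{n,k}$ is small. Also $nh^d\ge1$; when $2j<d$, this is the condition $\beta_j\ge1/4$.

Condition on $\Psi,\Psi'$, and split $n\int uu'$ over the cubes of side $h$. By (7), at most $CJ$ cubes can contribute. Each term has mean zero and is bounded by $Cna^2h^d$. Terms from cubes more than $Ch$ apart depend on disjoint sets of the variables $\zeta_z,\zeta_z'$. So the terms fall into boundedly many families of independent variables.

Hölder's inequality and Hoeffding's lemma now give
$$\mathcal Q\le\mathbb E\exp\{C(na^2h^d)^2J+Cna^4h^dJ\}\le\mathbb E\exp\{C'(na^2h^d)^2J\},$$
where
$$(na^2h^d)^2=(a/a_{n,k})^4\,h^{2(d-d_j)}.$$
Here $m=d-j$ and $\kappa=j$. If $2j>d$, then $S=1$. If $2j=d$, then $S\lesssim(\log n)^{j+1}$. If $2j=d-1$, then $S=1/h$ and $2(d-d_j)=1$. In each case $(na^2h^d)^2S\lesssim c^4$, so (5) and Lemma 2 prove (ii). ∎

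### A.7 Proof of Lemma 3

Let $\ell_0=\lceil\log_2N\rceil$. For $1\le\ell\le\ell_0$, let $w_\ell$ equal $\ell^{-2}$, $1/\ell_0$ or $(\ell_0-\ell+1)^{-2}$, according as $\kappa>m$, $\kappa=m$ or $\kappa<m$. In every case
$$\sum_\ell w_\ell\le2,\qquad \sum_\ell2^{\ell(m-\kappa)}w_\ell^{-\kappa}\lesssim S.$$

Let $\psi$ be a bump function on $\mathbb R^q$ as in Section A.6, and let $\zeta_{\ell z}$ be independent and uniform on $[-1,1]^{q'}$. Define
$$\xi(x)=c\,\varepsilon\sum_{\ell=1}^{\ell_0}w_\ell2^\ell\sum_{z\in\mathbb Z^q}\zeta_{\ell z}\,\psi(2^{-\ell}x-z),$$
omitting the terms whose support comes within distance one of $\mathcal P$. For small $c$, part (a) follows by differentiation.

Call $x$ a *hit* if $\xi(x)\in E_x$. Let $x_1,\dots,x_i$ be distinct points of $\mathcal N$, and let $R\le KN$ be the distance from $x_i$ to $\mathcal P\cup\{x_1,\dots,x_{i-1}\}$. If $R$ exceeds a constant, there is a retained term with $2^\ell\asymp R$ whose bump equals one at $x_i$ and vanishes at $x_1,\dots,x_{i-1}$.

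Condition on all the other terms. This determines which earlier points are hits, and leaves $\xi(x_i)$ uniform on a cube of side $2c\varepsilon w_\ell2^\ell$. By thinness, $x_i$ is a hit with conditional probability at most $C(w_\ell2^\ell)^{-\kappa}$. The bound is trivial if the side is less than one.

At most $Ci2^{\ell m}$ choices of $x_i$ correspond to a given $\ell$, and at most $Ci$ have bounded $R$. Summing over $x_i$ therefore contributes a factor of at most $CiS$. By induction,
$$\mathbb E\,J(J-1)\cdots(J-i+1)\le i!\,(CS)^i.$$
Hence $\mathbb Ee^{\lambda J}\le\sum_{i\ge0}\{CS(e^\lambda-1)\}^i$, which gives (5). ∎
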